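# Tree network 1-median location with interval data: the volumes of the regions of optimality

Claude

*Autonomous unpublished manuscript*

When the vertex weights of a tree are only known to lie in intervals, the box of possible weights splits into regions of optimality, one for each vertex. We ask how the volume of the box is shared among these regions. The shares depend on the interval midpoints and the list of interval widths, but not on which vertex carries which width. A path computed from the midpoints alone contains a vertex with the largest share and accounts for at least 5/6 of the volume. For each $k\ge2$, a subtree with at most $k$ leaves accounts for at least $1-1/(k+1)!$, and this bound is sharp. A vertex whose share is within a factor $1-\epsilon$ of the largest can be found in $n\,2^{O(\sqrt{\log(n/\epsilon)})}$ real-number operations. Under the Exponential Time Hypothesis, the order $\sqrt{\log(1/\epsilon)}$ of the exponent is optimal in the bit model. The same method estimates the volume of a knapsack polytope with subpolynomial dependence on $1/\epsilon$.

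## 1. Introduction

Let $T=(V,E)$ be a tree network with positive edge lengths, vertices $v_1,\ldots,v_n$ and non-negative weights $w_1,\ldots,w_n$. A *1-median* is a solution of

$$\min_{x\in T}\ \sum_{v_i\in V}w_i\,d(x,v_i).\tag{1}$$

Suppose we know only that $\mathbf w=(w_1,\ldots,w_n)$ belongs to the box $H=\prod_i[l_i,u_i]$, where $0\le l_i\le u_i$. Demir *et al.* (2005) call the set $H_x$ of all $\mathbf w\in H$ for which $x$ solves (1) the *region of optimality* of $x$. We call

$$c(v)=\mathrm{Vol}(H_v)/\mathrm{Vol}(H)$$

the *coverage* of the vertex $v$, where volume is measured in the affine hull of $H$. Throughout, $l_i<u_i$ for some $i$. Leaves with $u_i=0$ can be deleted without affecting any coverage, so we assume that there are none and that $n\ge2$.

Earlier work on uncertain weights follows three lines. The first minimizes the maximum regret (Averbakh and Berman, 2000), which takes $O(n\log n)$ time on a tree (Brodal *et al.*, 2008). It does not measure how often a location is optimal.

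The second line, going back to Frank (1966), treats the weights as random. For normal weights, Wesolowsky (1977) finds the probability that each point of a line is optimal, and Drezner and Shiode (2007) study such probabilities on networks. In that model, the probability that one side of an edge outweighs the other is a value of the normal distribution function. For interval data it is the volume of a knapsack polytope, which is #P-hard to compute (Dyer and Frieze, 1988).

The third line is that of Demir *et al.* (2005). They determine which regions are non-empty, whether one region fills $H$, and the smallest set of vertices whose regions fill $H$ together. This last set, the minimal *unionwise permanent solution*, may be too large to afford. They then propose keeping the $r$ vertices of largest coverage, but give no way of computing or bounding the coverages.

We ask how coverage can be distributed over the tree. Does it matter where the uncertain demands are located? In how many directions must a planner look in order to cover most of $H$? We show that the location of the uncertainty is irrelevant, and we answer the second question exactly: the worst-case fraction of $H$ missed by the best subtree with at most $k\ge2$ leaves is $1/(k+1)!$. We then give an algorithm for the coverages and, under the Exponential Time Hypothesis, a lower bound matching the order of its exponent in $\epsilon$.

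Section 2 defines the subtrees that we use. Section 3 compares our computational results with existing volume algorithms. Section 4 contains the theorems and their proofs, and Section 5 concludes.

## 2. Coverage and core subtrees

Let $\mathbf w$ be uniformly distributed on $H$. Then $c(v)$ is the probability that $v$ is a 1-median, and a vertex that maximizes it is a *most probable median*. For $A\subseteq V$ write

$$w(A)=\sum_{v_i\in A}w_i,\qquad c(A)=\sum_{v\in A}c(v),\qquad s(A)=\sum_{v_i\in A}(l_i+u_i).$$

We call $s(A)$ the *mass* of $A$. It is twice the midpoint weight of $A$. The total demand is symmetric about $s(V)/2$ and has a continuous distribution function

$$G(y)=\Pr(w(V)\le y).$$

A *branch* is the vertex set of a component obtained by deleting an edge. The *branches at* $v$ are the components of $T-v$.

Let $v^*$ be a vertex 1-median for the midpoint weights, and let $v^{**}$ be its neighbor in a branch at $v^*$ of largest mass. Delete the edge between them and root the two components at $v^*$ and $v^{**}$. Let $T_v$ consist of $v$ and its descendants. Each $T_v$ is a branch of positive mass. No branch at a 1-median has more than half the weight (Goldman, 1971), so

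$$s(T_v)\le s(T_{v^{**}})\le s(V)/2\le s(T_{v^*})\qquad\text{for }v\ne v^*.\tag{2}$$

We now use the heavy path decomposition of Sleator and Tarjan (1983). Each vertex that has children selects one child $v'$ with the largest $s(T_{v'})$ as its *heavy* child. Its other children are *light*. Following heavy children partitions $V$ into *heavy paths*, each of which starts at a root or at a light child. List the starting vertices as $h_1=v^*,h_2=v^{**},h_3,\ldots$ in non-increasing order of $s(T_{h_i})$. We define:

1. *Core subtree*: for $k\ge2$, $S_k$ is the union of the first $k$ heavy paths, or all of $V$ if there are fewer than $k$.
2. *Spine*: the path $S_2$.

A light child $h$ of $v$ has $s(T_h)<s(T_v)$. Hence each heavy path after the second is attached to an earlier one, and $S_k$ spans a subtree with at most $k$ leaves. It depends on the intervals only through their midpoints. It can be built in $O(n)$ time by tree traversals and linear-time selection.

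**Example 1.** Take a star with $k+1$ leaves, each with interval $[0,1]$, and give the center weight zero. A leaf is optimal when its weight is at least the sum of the others. This has probability $\int_0^1y^k/k!\,dy=1/(k+1)!$. Every unionwise permanent solution therefore contains all the leaves, and every subtree with at most $k$ leaves misses coverage at least $1/(k+1)!$.

Theorem 2 will show that this example is the worst possible.

## 3. Comparison to existing volume algorithms

From now on, $X_0,X_1,\ldots$ are independent and uniform on $[0,1]$. For positive $a_1,\ldots,a_m$, put $a(J)=\sum_{i\in J}a_i$ and $z_+=\max(z,0)$. The volume of a knapsack polytope is given by the classical formula (see Bradley and Gupta, 2002)

$$\Pr\Big(\sum_{i=1}^m a_iX_i\le y\Big)=\frac{1}{m!\,a_1\cdots a_m}\sum_{J\subseteq\{1,\ldots,m\}}(-1)^{|J|}\,(y-a(J))_+^m.\tag{3}$$

The formula has $2^m$ terms. Deterministic schemes that achieve relative error $\epsilon$ in time polynomial in the input length and $1/\epsilon$ were given by Li and Shi (2014) and Ando and Kijima (2016). Gunluk (2026) treats a fixed number of separable, monotone convex constraints. For one halfspace, her algorithm uses $m^3/\epsilon$ operations, up to factors polynomial in $\log(m/\epsilon)$ and the bit length of the coefficients.

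Volumes can also be estimated by counting knapsack solutions on a fine grid. For that counting problem, Jin *et al.* (2026) give a deterministic $\tilde O(m^{2.4}\epsilon^{-1.4})$ algorithm. Chen *et al.* (2026) give a randomized $O(m+\epsilon^{-1-\delta})$ algorithm for each fixed $\delta>0$.

All of these bounds grow at least linearly in $1/\epsilon$. Theorem 4 gives a deterministic bound of $m\,2^{O(\sqrt{\log(m/\epsilon)})}$ for the volume. This is almost linear in $m$ and grows more slowly than every positive power of $1/\epsilon$. The gain comes from the smoothness of continuous sums, and we claim nothing for discrete counting.

Exponential tilting and Fourier inversion, which we use, are standard, and both appear in Chen *et al.* (2026). The additional step is a choice between a Fourier series and a Taylor expansion, according to how quickly the summands decrease. This case distinction is in the spirit of the critical index argument of Servedio (2007).

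A region of optimality poses one further difficulty. It has one constraint for each incident edge, so the number of constraints is not fixed, and their coefficients have both signs. Theorems 1 and 3 reduce its volume to volumes of slabs without loss of relative accuracy.

## 4. Analysis

### 4.1. *Characterization of coverages*

A vertex is a 1-median if and only if no branch at it has more than half the total weight. It is the unique 1-median if every such branch has less than half (Goldman, 1971; Demir *et al.*, 2005, Lemma 1). With probability one, no branch has exactly half. The 1-median is then a unique vertex, and it lies in a branch $B$ exactly when $w(B)>w(V\setminus B)$. In particular, $c(V)=1$.

**Theorem 1.** *Every branch $B$ satisfies $c(B)=G(s(B))$. Consequently*

$$c(v)=G(s(T_v))-\sum_{h\text{ child of }v}G(s(T_h)).\tag{4}$$

**Proof.** Put $w_i'=l_i+u_i-w_i$ for $v_i\in B$, and $w_i'=w_i$ otherwise. Then $\mathbf w'$ is also uniform on $H$, and

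$$w'(V)=s(B)-w(B)+w(V\setminus B).$$

Thus $w(B)>w(V\setminus B)$ if and only if $w'(V)<s(B)$. This event has probability $G(s(B))$. Equation (4) follows by additivity. ■

Reflecting coordinates is the usual way to normalize a halfspace. Here it turns the halfspaces of all the edges into parallel ones, so that a single function of one variable describes the whole tree.

**Corollary 1.** *For a given tree, the coverages are determined by the midpoints at the vertices and the multiset of widths $u_i-l_i$.*

**Proof.** These data determine $s$ and $G$. ■

**Example 2.** Take the path $v_1v_2v_3v_4$ and attach leaves $v_5,v_6$ to $v_4$. Table 1 gives two sets of intervals with the same midpoints and the same multiset of widths. For both,

$$G(y)=\frac{(y-10)^3-3(y-22)_+^3}{10368}\qquad(10\le y\le34).$$

The midpoint median $v_3$ ranks only third in coverage. With the second data set, $v_5$ and $v_6$ have equal coverage although only one of them has an uncertain demand.

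**Table 1.** Two data sets with the same coverages

| | $v_1$ | $v_2$ | $v_3$ | $v_4$ | $v_5$ | $v_6$ |
|---|---|---|---|---|---|---|
| First data set | [1,13] | [6,6] | [2,2] | [1,1] | [0,12] | [0,12] |
| Second data set | [1,13] | [0,12] | [2,2] | [1,1] | [0,12] | [6,6] |
| $1296\,c(v)$ | 8 | 480 | 320 | 486 | 1 | 1 |

### 4.2. *Coverage of the core subtrees*

Sums of independent symmetric unimodal variables are symmetric and unimodal, and every symmetric unimodal law is a mixture of concentric uniform laws (Dharmadhikari and Joag-Dev, 1988, Chapter 1). Since the weights are non-negative, we obtain the following property.

**(M)** The law of $w(A)$ is a mixture of uniform laws on intervals $[t,s(A)-t]$ with $0\le t\le s(A)/2$. A single point counts as an interval.

The next lemma is an instance of the peakedness comparison of Birnbaum (1948). We include its short proof.

**Lemma 1.** *Let $A_1,\ldots,A_m\subseteq V$ be disjoint sets of positive mass. For $0\le y\le s(V)/2$,*

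$$G(y)\le\Pr\Big(\sum_{j=1}^m s(A_j)X_j\le y\Big)\le\frac{y^m}{m!\,s(A_1)\cdots s(A_m)}.$$

**Proof.** The last expression is the volume of a simplex containing the event in the middle. For the first inequality, we may assume $y<s(V)/2$ by continuity.

Let $Z$ have an even unimodal density $f$ and distribution function $F$, and let $z<0$. The function $F(z+t)+F(z-t)$ is non-decreasing in $t\ge0$, because $f(z+t)\ge f(z-t)$. Hence, for $U$ uniform on $[-1,1]$ and independent of $Z$,

$$\Pr(Z+tU\le z)=\tfrac12\int_0^1\big(F(z+t\xi)+F(z-t\xi)\big)\,d\xi$$

is non-decreasing in $t$. The same is clear when $Z=0$.

Let $A_0$ be the set of remaining vertices. In $w(V)=\sum_{j\ge0}w(A_j)$, replace $w(A_j)$ by $s(A_j)X_j$, one term at a time. Apply (M) and the preceding paragraph, with $Z$ the centered sum of the other terms and $z=y-s(V)/2$. No replacement decreases the probability that the sum is at most $y$. Neither does dropping the term $s(A_0)X_0$. ■

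**Theorem 2.** *For every $k\ge2$,*

$$c(S_k)\ge1-\frac1{(k+1)!}.$$

*There are instances in which no subtree with at most $k$ leaves has larger coverage than this bound.*

**Proof.** Example 1 proves the second statement. For the first, assume $S_k\ne V$. Let $C_1,C_2,\ldots$ be the components of $T-S_k$, with masses $y_1\ge y_2\ge\cdots$, and scale the data so that $y_1=1$. Each component is $T_{h_i}$ for some $i>k$. By (2), $y_j\le s(V)/2$, so Lemma 1 applies at each $y_j$. By Theorem 1, we must show that $\sum_jG(y_j)\le1/(k+1)!$.

For $i\le k$ and $0<y\le1$, let $z$ be the last vertex on the $i$th heavy path with $s(T_z)\ge y$, and put $B_i(y)=T_z$. This vertex exists because $s(T_{h_i})\ge1$. By the choice of heavy children, every proper descendant $z'$ of $z$ has $s(T_{z'})<y$. Also $z\in S_k$, so $z$ lies in no $C_j$. Any two sets of the form $T_v$ are nested or disjoint. It follows that

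$$B_1(y_j),\ldots,B_k(y_j),\ C_1,\ldots,C_j$$

are pairwise disjoint. They all have mass at least $y_j$, and $C_1$ has mass 1. Lemma 1 gives

$$G(y_j)\le y_j/(k+j)!.\tag{5}$$

This settles the case of a single component.

Otherwise put $y=y_2$ and $q=k+2\ge4$. By (5),

$$q!\sum_{j\ge3}G(y_j)\le y\sum_{i\ge1}(q+1)^{-i}=y/q\le y/4.\tag{6}$$

We need better bounds for the first two components. If $C_2$ meets some $B_i(1)$, then it is contained in it. We can therefore choose $i$ so that $C_2$ is disjoint from $B_{i'}(1)$ for every $i'\ne i$. The set $B=B_i(1)\setminus C_2$ contains $B_i(y)$, so its mass is at least $\beta=\max(y,1-y)$.

Apply Lemma 1 to the $q$ disjoint sets $B$, $C_2$, $C_1$ and $B_{i'}(1)$, $i'\ne i$. The last $k$ of them have mass at least 1. We obtain

$$q!\,G(y)\le y^q/(\beta y)\le y^2\tag{7}$$

and $q!\,G(1)\le g(y)$, where

$$g(y)=q!\,\Pr(\beta X_1+yX_2+X_3+\cdots+X_q\le1)=\frac{1-(1-y)^q-(1-\beta)^q}{\beta y}.$$

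The last equality follows from (3) and $\beta+y\ge1$. Since $q/q!=1/(k+1)!$, by (6) and (7) it remains to prove

$$g(y)+y^2+y/4\le q.\tag{8}$$

*Case 1: $y\le1/2$.* Here $\beta=1-y$, and summing two geometric series gives

$$g(y)=\sum_{j=0}^{q-2}\big(y^j+(1-y)^j\big).$$

The term $j=0$ equals 2, the term $j=2$ equals $1-2y(1-y)$, and the others are at most 1. Thus $g(y)\le q-y$, while $y^2+y/4\le y$.

*Case 2: $1/2<y\le1/\sqrt3$.* Here $\beta=y$. The definition of $g$ as a probability gives $g(y)\le g(1/2)\le q-1/2$, while $y^2+y/4<1/2$.

*Case 3: $1/\sqrt3<y\le1$.* Here $g(y)+y^2\le y^{-2}+y^2\le10/3$, and $10/3+1/4<4\le q$.

Thus (8) holds in every case. ■

**Corollary 2.** *The spine has coverage at least $5/6$. As $\epsilon\to0$, coverage $1-\epsilon$ is attained by a core subtree with $O(\log(1/\epsilon)/\log\log(1/\epsilon))$ leaves, for every tree and all intervals.*

For instance, four leaves always suffice for 99% of $H$. The next example shows that the number of vertices admits no such bound.

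**Example 3.** Take a path whose two ends have interval $[0,1]$ and whose $m$ inner vertices have fixed weight $1/m$. Then $G(1)=0$ and $G'\le1$. By Theorem 1, every vertex has coverage at most $2/m$.

### 4.3. *Most probable medians*

**Theorem 3.** *For every vertex $v$,*

$$\sum_{h\text{ light child of }v}c(T_h)\le c(v).$$

**Proof.** Assume that $v$ has a light child, and let $v'$ be its heavy child. Put $A_1=V\setminus T_v$, $A_2=T_{v'}$ and $Y_j=w(A_j)$. Condition on all weights outside $A_1\cup A_2$. Let $Z$ be their sum, and let

$$D=\max_{h\text{ light child of }v}\big(2w(T_h)-Z\big).$$

For a maximizing $h$ we have $D\le w(T_h)\le\min(Z,s(T_h))$. Moreover $s(T_h)\le s(A_1)$ by (2), and $s(T_h)\le s(A_2)$ by the choice of $v'$.

Up to null events, the median lies in $T_h$ for some light child $h$ exactly when $Y_1+Y_2<D$. It lies in such a set or at $v$ exactly when $|Y_1-Y_2|\le Z$. The latter condition holds whenever $Y_1,Y_2\le D$. It therefore suffices to prove

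$$\Pr(Y_1+Y_2<D)\le\tfrac12\Pr(Y_1\le D,\ Y_2\le D).\tag{9}$$

By (M) and independence, we may assume that $Y_j$ is uniform on $[t_j,s(A_j)-t_j]$. The event on the left of (9) is contained in the event on the right, so we may also assume that the latter has positive probability.

Conditioned on that event, the $Y_j$ are independent and uniform on $[t_j,\min(D,s(A_j)-t_j)]$. Each of these intervals has midpoint at least $D/2$. Hence $Y_1+Y_2$ is conditionally symmetric about a point that is at least $D$, which proves (9). ■

**Corollary 3.** *The spine contains a most probable median.*

**Proof.** A vertex outside the spine lies in $T_h$ for a light child $h$ of some spine vertex $v$. Its coverage is at most $c(v)$. ■

### 4.4. *Computation of coverages*

An *operation* is an arithmetic operation, a comparison, or an evaluation of a square root, exponential, sine or cosine. Bit complexity is treated at the end of this subsection. We assume $0<\epsilon\le1/2$.

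Let $a_1\ge\cdots\ge a_m>0$ with $m\ge2$, and let $f$ be the density of $\sum a_iX_i$. For $\lambda\ge0$, put $\alpha_i=\int_0^{a_i}e^{-\lambda y}dy$. Let $Y_1,\ldots,Y_m$ be independent, where $Y_i$ has density $g_i(y)=e^{-\lambda y}/\alpha_i$ on $[0,a_i]$ and standard deviation $\sigma_i$. By (3), the density of $Y_1+\cdots+Y_k$ is

$$p_k(y)=\frac{e^{-\lambda y}}{(k-1)!\,\alpha_1\cdots\alpha_k}\sum_{J\subseteq\{1,\ldots,k\}}(-1)^{|J|}(y-a(J))_+^{k-1},\tag{10}$$

and

$$f(y)=e^{\lambda y}\,p_m(y)\prod_{i=1}^m(\alpha_i/a_i).\tag{11}$$

Let $R_k=\sum_{i>k}Y_i$ have mean $\mu_k$ and standard deviation $\rho_k$. Then $p_m(y)=\mathrm E\,p_k(y-R_k)$.

All these sums have log-concave densities. If $Y$ has a log-concave density $p$, mean $\mu$ and standard deviation $\sigma$, then (Lovász and Vempala, 2007, Section 5)

$$\sup p\le\frac1\sigma,\qquad p(y)\ge\frac1{16\sigma}\ \text{ if }|y-\mu|\le\frac\sigma9,\qquad\Pr(|Y-\mu|>t\sigma)\le e^{1-t}.\tag{12}$$

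Integrating the last bound gives $\mathrm E|Y-\mu|^q\le e\,q!\,\sigma^q$.

**Lemma 2.** *We have $\sigma_1\ge\cdots\ge\sigma_m$, and $|\mathrm Ee^{\mathrm itY_i}|^2\le1/(1+\sigma_i^2t^2)$ for all real $t$.*

**Proof.** By continuity, assume $\lambda>0$. Put $b=\lambda a_i/2$, $\theta=ta_i/2$ and $\kappa=b^{-2}-(\sinh b)^{-2}$. Direct integration gives

$$\sigma_i^2=\frac{\kappa a_i^2}{4}=\frac1{\lambda^2}\Big(1-\frac{b^2}{\sinh^2b}\Big),\qquad|\mathrm Ee^{\mathrm itY_i}|^2=\frac{1+\sin^2\theta/\sinh^2b}{1+\theta^2/b^2}.$$

The variance increases with $b$, which proves the first claim.

Consider the expansion $(\sin z)^{-2}-z^{-2}=\sum_{j\ne0}(z+j\pi)^{-2}$, whose right side equals $1/3$ at $z=0$. Taking $z=\mathrm ib$ and bounding each term in modulus gives $\kappa\le1/3$. For real $z$, the expression is at least $1/3$: by convexity if $|z|<\pi$, and because $1-\pi^{-2}>1/3$ otherwise. Hence $\sin^2\theta\le\theta^2/(1+\kappa\theta^2)$, and so

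$$1+\frac{\sin^2\theta}{\sinh^2b}\le\frac{1+\theta^2/b^2}{1+\kappa\theta^2}.$$

Since $\kappa\theta^2=\sigma_i^2t^2$, the second claim follows. ■

The following algorithm estimates $p_m(y)$ for a given integer $q\ge2$. It treats the largest summands exactly. If the standard deviations drop quickly, the remaining summands are only a small perturbation. If they do not, the remaining sum has a rapidly converging Fourier series.

**Algorithm Density**

*Step 1.* If $m\le2q$, return (10) with $k=m$.

*Step 2.* If $\rho_{2q}\le2^{-q}\rho_q$, return

$$\sum_{j=0}^{q-1}p_{2q}^{(j)}(y-\mu_{2q})\,\frac{\mathrm E(\mu_{2q}-R_{2q})^j}{j!}.$$

*Step 3.* Otherwise set $D=q^2\rho_q$, $I=[\mu_q-D,\mu_q+D)$, $\Lambda=q^34^q$, $t_j=\pi j/D$ and $\phi(t)=\mathrm Ee^{\mathrm itR_q}$. Return

$$\frac1{2D}\sum_{|j|\le\Lambda}\phi(t_j)\int_Ip_q(y-z)\,e^{-\mathrm it_jz}\,dz.$$

**Lemma 3.** *Algorithm Density has error at most $\eta_q/\sigma_1$, where $\eta_q=2^{-q^2+O(q\log q)}$ depends only on $q$. It uses $m\,2^{O(q)}$ operations that do not depend on $y$, and $2^{O(q)}$ further operations for each $y$.*

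**Proof.** Step 1 is exact.

In Step 2 we have $q\sigma_{q+1}^2\ge\rho_q^2-\rho_{2q}^2\ge\rho_q^2/2$. Hence $\rho_{2q}/\sigma_{q+1}\le\sqrt{2q}\,2^{-q}$. By (10), $p_{2q}$ has $q$ continuous derivatives. The distributional derivative of $g_i$ is a signed measure of total variation $2\sup g_i\le2/\sigma_i$. In the convolution $p_{2q}=g_1*\cdots*g_{2q}$, place one derivative on each of $g_2,\ldots,g_{q+1}$. This gives

$$\sup|p_{2q}^{(q)}|\le\sigma_1^{-1}(2/\sigma_{q+1})^q.$$

By Taylor's theorem and the moment bound following (12), the error is at most

$$e\,\sigma_1^{-1}(2\rho_{2q}/\sigma_{q+1})^q\le e\,\sigma_1^{-1}(8q)^{q/2}\,2^{-q^2}.$$

In Step 3, let $e_q$ be the $q$th elementary symmetric function of $\sigma_{q+1}^2,\ldots,\sigma_m^2$. If fewer than $q$ of these numbers are removed, the rest sum to at least $\rho_{2q}^2$. Choosing $q$ distinct indices in turn therefore gives $q!\,e_q\ge\rho_{2q}^{2q}$. By Lemma 2,

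$$|\phi(t)|^2\le\prod_{i>q}(1+\sigma_i^2t^2)^{-1}\le\frac1{t^{2q}e_q}\le\Big(\frac{q}{t^2\rho_{2q}^2}\Big)^q.$$

Since $\rho_{2q}>2^{-q}\rho_q$, we get $|\phi(t_j)|\le(q^32^q/|j|)^q$ for $j\ne0$. Consequently

$$\sum_{|j|>\Lambda}|\phi(t_j)|\le2\Lambda\,2^{-q^2}.$$

Let $\tilde R$ be $R_q$ reduced modulo $2D$ into $I$. By (12), it differs from $R_q$ with probability at most $e^{1-q^2}$. Its density on $I$ is the absolutely convergent series $(2D)^{-1}\sum_j\phi(t_j)e^{-\mathrm it_jz}$. Step 3 evaluates $\mathrm E\,p_q(y-\tilde R)$ with this series truncated. Since $0\le p_q\le1/\sigma_1$, the total error is at most

$$\sigma_1^{-1}\big(e^{1-q^2}+2\Lambda\,2^{-q^2}\big).$$

It remains to count operations. The moments in Step 2 come from multiplying at most $m$ moment generating series, truncated at degree $q-1$. Each $\phi(t_j)$ is a product of at most $m$ explicit factors. Neither computation involves $y$. By (10), what remains is to evaluate $2^{O(q)}$ derivatives or definite integrals of an exponential times a polynomial of degree less than $2q$. Each has a closed form. ■

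**Theorem 4.** *Given $\mathbf a\in\mathbb R^n$ and $y'<y$, the volume of*

$$\{\mathbf z\in[0,1]^n:\ y'\le\mathbf a\cdot\mathbf z\le y\}$$

*can be computed deterministically with relative error at most $\epsilon$ in $n\,2^{O(\sqrt{\log(n/\epsilon)})}$ operations. In particular, this holds for knapsack polytopes.*

**Proof.** The case $\mathbf a=0$ is trivial. Otherwise, reflect coordinates and discard zero coefficients so that all coefficients are positive. The volume equals $y-y'$ times the density of $\sum a_iX_i+(y-y')X_0$ at $y$. It thus suffices to estimate a value $f(y)$ in the notation above, with $2\le m\le n+1$.

Put $A=\sum_{i=1}^m a_i$. The density $f$ vanishes outside $(0,A)$ and is symmetric about $A/2$. It equals $1/a_1$ when $A-a_1\le y\le a_1$. We may therefore assume $0<y\le\min(A/2,A-a_1)$.

Replace each $a_i$ by $\min(a_i,y)$. This leaves $f(y)\prod a_i$ unchanged, since that quantity is the convolution at $y$ of the indicators of the intervals $[0,a_i]$. The new coefficients sum to at least $2y$. Indeed, if any coefficient changes, the first becomes $y$ and the others sum to at least $\min(A-a_1,y)=y$. After scaling, we have

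$$y=1,\qquad a_i\le1,\qquad\sum a_i\ge2.$$

As a function of $\lambda$, the mean $\mu_0$ has derivative $-\rho_0^2\in[-m,0]$. It is at least 1 at $\lambda=0$. It is at most 1 at $\lambda=m$, because $\mathrm EY_i\le1/\lambda$. Hence $O(\log m)$ bisection steps find $\lambda\in[0,m]$ with $|\mu_0-1|\le1/(63m)$.

Since $a_1\ge2/m$, we have $\alpha_1\ge\int_0^{1/m}e^{-mz}dz\ge1/(2m)$. A density bounded by $1/\alpha_1$ has variance at least $\alpha_1^2/12$. Thus $\rho_0\ge\sigma_1\ge1/(7m)$ and $|\mu_0-1|\le\rho_0/9$. By (12),

$$p_m(1)\ge\frac1{16\rho_0}\ge\frac1{16\sqrt m\,\sigma_1}.$$

Choose $q=O(\sqrt{\log(m/\epsilon)})$ so that $16\sqrt m\,\eta_q\le\epsilon$. Lemma 3 gives $p_m(1)$ with relative error at most $\epsilon$, and (11) gives $f(1)$. Sorting and bisection take $O(m\log m)$ operations, which is within the stated bound. ■

**Theorem 5.** *For a tree with interval weights, the following can be done deterministically.*

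i) *In $n\,2^{O(\sqrt{\log(n/\epsilon)})}$ operations, one can compute all coverages with additive error at most $\epsilon$. Within the same bound, one can order the vertices so that, for every $r$, the first $r$ have at least $1-\epsilon$ times the largest coverage of any $r$ vertices.*

ii) *In $n^2\,2^{O(\sqrt{\log(n/\epsilon)})}$ operations, one can compute all coverages with relative error at most $\epsilon$.*

**Proof.** i) Put $L=\sum l_i$ and $A=\sum(u_i-l_i)$. For $0\le y\le A$, we have $G(L+y)=Af(y)$, where $f$ is the density of $AX_0+\sum(u_i-l_i)X_i$. Outside this range, $G$ is 0 or 1. Apply Lemma 3 to the nonzero summands with $\lambda=0$, so that $\sigma_1=A/\sqrt{12}$. After one preprocessing, each value $G(s(T_v))$ costs $2^{O(q)}$ operations and has error at most $\sqrt{12}\,\eta_q$.

By (4), a suitable $q=O(\sqrt{\log(n/\epsilon)})$ gives every coverage within $\epsilon/(2n)$. Sort the vertices by decreasing estimate. The first $r$ lose at most $r\epsilon/n$ against the optimum, and the optimum is at least $r/n$.

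ii) Let $v'$ be the heavy child of $v$, and take $T_{v'}=\emptyset$ if there is none. Rewrite (4) as

$$c(v)=\Pr\big(s(T_{v'})\le w(V)\le s(T_v)\big)-\sum_{h\text{ light child of }v}G(s(T_h)).$$

By Theorem 3, the subtracted sum is at most $c(v)$, so the first term is at most $2c(v)$. Every term is a volume of the kind treated in Theorem 4. Estimating each with relative error $\epsilon/3$ gives total error at most $\epsilon\,c(v)$. There are at most $2n$ terms in the whole tree. ■

For rational data of encoding length $N$, these algorithms run in

$$\mathrm{poly}(N)\,2^{O(\sqrt{\log(1/\epsilon)})}$$

bit operations. To see this, scale so that all $a_i\le1$. The bisection returns a rational $\lambda$ with $O(\log n)$ bits. Every divisor and every argument of a square root then has modulus at least $2^{-\mathrm{poly}(N,q)}$, and every intermediate value has modulus at most $2^{\mathrm{poly}(N,q)}$. The formulas nest a bounded number of sums and products, and each product has $O(n+q)$ factors, which are numbers or truncated series. Rounding errors are therefore magnified by at most $2^{\mathrm{poly}(N,q)}$.

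Comparisons cause no difficulty. The $a_i$ are sorted exactly. The bisection needs $\mu_0$ only to inverse polynomial accuracy. The test in Step 2 may err by a factor of two without changing the form of $\eta_q$. The output is Lipschitz in the breakpoints of (10) and the endpoints of the integrals, with a constant of the size just described. Hence $\mathrm{poly}(N,q)$ bits of working precision suffice.

### 4.5. *A matching lower bound*

The Exponential Time Hypothesis (ETH) states that, for some $\delta>0$, no deterministic algorithm solves 3-SAT with $\nu$ variables in time $O(2^{\delta\nu})$. The sparsification lemma of Impagliazzo *et al.* (2001) allows $\nu$ to be replaced by the number of variables plus clauses. The textbook reduction to Subset Sum uses two numbers and one decimal digit for each variable and each clause. Thus ETH implies that Subset Sum with $k$ numbers of $O(k)$ bits cannot be solved in time $O(2^{\delta'k})$, for some $\delta'>0$.

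The first part of the next proof is the interpolation idea of Dyer and Frieze (1988). The second part recovers a volume from an algorithm that reports only a location.

**Theorem 6.** *The following hold for rational data, even on paths in which only three vertices have positive coverage.*

i) *Finding a most probable median is #P-hard under polynomial-time Turing reductions.*

ii) *Under ETH, there is a $\gamma>0$ such that no deterministic algorithm finds a vertex $v$ with $c(v)\ge(1-\epsilon)\max_zc(z)$ in $\mathrm{poly}(N)\,2^{\gamma\sqrt{\log(1/\epsilon)}}$ bit operations.*

**Proof.** Let $b_1,\ldots,b_k$ and $t<\sum b_i$ be positive integers. For each $j$ with $1\le j<k$, we count the $j$-element subsets with sum $t$. Put

$$M=1+\sum b_i,\qquad a_i=(k+1)(b_i+M),\qquad\tau=(k+1)(t+jM),\qquad A=\sum a_i.$$

The subsets to be counted are exactly those with $a(J)=\tau$. Also $k+1\le\tau\le A-k-1$.

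Let $F$ be the distribution function of $2AX_0+\sum a_iX_i$, and put $Q=2A\,(k+1)!\prod a_i$. By (3),

$$QF(y)=\sum_{J\subseteq\{1,\ldots,k\}}(-1)^{|J|}(y-a(J))_+^{k+1}\qquad(0\le y\le2A).$$

Every $a(J)$ is a multiple of $k+1$. Hence $QF$ is a polynomial of degree at most $k+1$ on each of $[\tau-k-1,\tau]$ and $[\tau,\tau+k+1]$. The two coefficients of $y^{k+1}$ differ by $(-1)^j$ times the required count. Each interval contains $k+2$ integers. By interpolation, it suffices to find the integer $QF(y)$ for $O(k)$ integers $y$ with $0<y\le A$.

For $A\le z\le2A$, we have $F(z)=(z-A/2)/(2A)$. In particular, $F(y)\le F(A)=1/4$. Given $0<\theta<1/2$, put $y'=(3/2+\theta)A$, so that $F(y')=(1+\theta)/2$.

Build a path whose first $k+1$ vertices have the intervals $[0,a_1],\ldots,[0,a_k],[0,2A]$. Follow them by vertices $z_1,z_2,z_3$ with the fixed weights

$$y/2,\qquad(y'-y)/2,\qquad3A-y'/2.$$

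The fixed weights sum to $3A$, so $G(3A+z)=F(z)$. The initial segments ending just before $z_1$, $z_2$ and $z_3$ have masses $3A$, $3A+y$ and $3A+y'$. By Theorem 1, the first $k+1$ vertices have coverage zero, and

$$c(z_1)=F(y),\qquad c(z_2)=\frac{1+\theta}2-F(y),\qquad c(z_3)=\frac{1-\theta}2.$$

Thus $c(z_1)\le1/4$, $\max(c(z_2),c(z_3))\ge3/8$ and $c(z_2)-c(z_3)=\theta-F(y)$.

Let $\theta$ be an odd multiple of $1/(2Q)$, and let $\epsilon=1/(8Q)$. Then $|\theta-F(y)|\ge1/(2Q)$. The only vertex within a factor $1-\epsilon$ of the optimum is $z_2$ if $F(y)<\theta$, and $z_3$ otherwise. Binary search on $\theta$ finds $QF(y)$ with $O(\log Q)$ calls. Counting the solutions of Subset Sum is #P-hard, so i) follows.

If the $b_i$ have $O(k)$ bits, then $\log(1/\epsilon)=O(k^2)$. An algorithm as in ii) would solve these instances in time $\mathrm{poly}(k)\,2^{O(\gamma k)}$. For small enough $\gamma$, this contradicts ETH. ■

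**Corollary 4.** *Under ETH, the lower bound of Theorem 6 ii) also holds for estimating a coverage, or the volume of a knapsack polytope, with additive or relative error $\epsilon$.*

**Proof.** In the proof above, $F(y)$ is both a coverage and a knapsack volume. An estimate with error $1/(8Q)$ determines the integer $QF(y)$. ■

## 5. Conclusions

The volumes of all regions of optimality of a tree are governed by the distribution of the total demand. Most of the volume belongs to a few paths, which can be chosen before the widths of the intervals are known. Finding a most probable median exactly is #P-hard. On the other hand, $b$ bits of accuracy cost only a factor $2^{O(\sqrt b)}$, and under ETH the order of this exponent cannot be improved.

The proofs of Theorems 1 to 3 use only independence, symmetry and unimodality. They remain valid when the demands are independent and each uncertain demand has a unimodal density on its interval that is symmetric about the midpoint. The algorithms are proved only for the uniform case. For skewed or correlated demands, the reflection in Theorem 1 need not preserve the distribution, and on networks with cycles the majority rule is lost. Those cases remain open.
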